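# ON THE NUMBER OF FAILURES OF AN ADAPTIVE ROBOT AND THE EULER CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic robot on a compact connected manifold $X$ of dimension $n\ge2$ has to land, at every step, within $\varepsilon$ of a target. The next position of the target is an unknown $L$-Lipschitz function of the present position of the robot. For fixed, sufficiently large $L$ and laws homotopic to the identity, the minimax number of failures has order $\varepsilon^{-n}$ if the Euler characteristic of $X$ is zero, and order $\varepsilon^{1-n}$ otherwise. For arbitrary $L$-Lipschitz laws the order is found when $n\le3$ and in several further cases.

---

V. A. Yakubovich ⁽¹⁾ constructed a robot that violates its target condition only finitely many times in an unknown environment. Its brain is built on a uniform approximation of the ideal control. When that control is a Lipschitz function of $n$ variables and the tolerance is $\varepsilon$, the simplest brain of this kind, a table, fails $O(\varepsilon^{-n})$ times. A robot, however, influences what it will see next, and so may need to learn only part of the table. Below we determine how much this can save when the target reacts only to the position of the robot. For deterministic brains and large Lipschitz constants, at most one power of $\varepsilon$ can be saved, and whether it can be saved depends on the topology of the set of positions.

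The closest known results concern fixed points. Finding an $\varepsilon$-fixed point of a Lipschitz map of the $n$-cube takes on the order of $\varepsilon^{1-n}$ evaluations ⁽²⁻⁴⁾, and our improved upper bound adapts the bisection method used there. Those lower bounds do not apply to the robot, which may settle on an approximate cycle of any length and pays only for values that it predicts wrongly. (For approximate cycles of flows, a volume bound on the length and PSPACE-completeness are proved in ⁽⁵⁾.) The new part of this note consists of the lower bounds. They use Forman's combinatorial vector fields ⁽⁶⁾; for another passage from these to continuous dynamics, see ⁽⁷⁾.

**1°.** Let $X$ be a compact connected manifold of dimension $n\ge2$, possibly with boundary. It may be Riemannian, or piecewise linear with a piecewise Euclidean metric. Denote its distance by $\rho$, its Euler characteristic by $\chi$, and its rational Betti numbers by $b_i$. The position $x_t$ of the robot, the position $s_t$ of the target and the control $u_t$ lie in $X$. For $t=0,1,\dots$ the sensory, motor and environment equations are
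$$\sigma_t=(x_t,s_t),\qquad x_{t+1}=u_t,\qquad s_{t+1}=f(x_t).$$
The *law* $f:X\to X$ is unknown. A *brain* consists of an initial tactic $\tau_0$ and equations
$$u_t=u(\sigma_t,\tau_t),\qquad \tau_{t+1}=T(\sigma_t,\sigma_{t+1},\tau_t).$$
The set of tactics and the functions $u,T$ are arbitrary, so the brain may remember the whole past. Step $t$ is a *success* if $\rho(x_{t+1},s_{t+1})<\varepsilon$ and a *failure* otherwise.\*

Let $E(\mathfrak M,\varepsilon)$ be the least total number of failures that one brain can guarantee for all $f\in\mathfrak M$ and all $x_0,s_0$. Let $\mathfrak M_L$ be the class of all $L$-Lipschitz laws, and let $\mathfrak M_L^0$ consist of those homotopic to the identity. The signs $O$ and $\asymp$ refer to $\varepsilon\to0$, with constants depending on $X$ and $L$. All our upper bounds are attained by brains whose tactic is eventually constant, as ⁽¹⁾ requires. The lower bounds hold without this requirement.

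An *$\varepsilon$-cycle* is a finite cyclic sequence of points $x^i$ with $\rho(x^{i+1},f(x^i))<\varepsilon$. The robot can evaluate $f$ at any point in two steps. Once it knows an $\varepsilon$-cycle, it can extract one without repeated points, fix its tactic, and go round forever. Hence a deterministic algorithm that finds an $\varepsilon$-cycle in $Q$ evaluations gives $E\le2Q+1$. In particular, the lower bounds of Theorems 1 and 2 also hold for the search for an $\varepsilon$-cycle of unrestricted length.

**2°. The "grasshopper" and "eye–hand" robots.** Consider the two robots of ⁽¹⁾ in the simplified setting of Sec. 1°, with the class $\mathfrak M_L$ and large $L$. The following orders are given by Theorem 2.

The grasshopper jumps in a disc, and $E\asymp\varepsilon^{-1}$. If a round hole is cut in the disc, then $E\asymp\varepsilon^{-2}$, although the grasshopper can jump over the hole.

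The end of an arm with known links $l,l'$ ranges over the set $|l-l'|\le|z|\le l+l'$. Thus $E\asymp\varepsilon^{-1}$ for equal links and $E\asymp\varepsilon^{-2}$ for unequal ones.

**3°.** We turn to the general case.

**Theorem 1.** *There is a number $L_0(X)$ such that, for every $L\ge L_0(X)$,*
$$E(\mathfrak M_L^0,\varepsilon)\asymp\begin{cases}\varepsilon^{-n},&\chi=0,\\ \varepsilon^{1-n},&\chi\ne0.\end{cases}$$

**Proof** (Secs. 3°–8°). The assertion is invariant under bi-Lipschitz homeomorphisms. Take a bi-Lipschitz triangulation of $X$, realize it as a subcomplex of the standard simplex in $R^q$, and apply the map $x\mapsto x/\max_i x_i$. This replaces $X$ by a union $K$ of $n$-dimensional faces of the unit cube. We use the maximum norm $|\cdot|$ in $R^q$. Like every compact polyhedron, $K$ is the image of a Lipschitz retraction $\pi$ of a neighborhood. Let $\kappa\ge1$ be a Lipschitz constant of $\pi$.

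*The upper bound $O(\varepsilon^{-n})$.* Divide $K$ into $O(\varepsilon^{-n})$ pieces of diameter less than $\varepsilon/L$. Keep one control for each piece and use the one for the piece containing $x_t$. After a failure replace it by $s_{t+1}$. Each piece causes at most one failure, for every $f\in\mathfrak M_L$.

*The upper bound $O(\varepsilon^{1-n})$.* We prove it for any class $\mathfrak M\subset\mathfrak M_L$, $L\ge1$, that satisfies the following condition with a fixed $b$.

(Λ). For every $f\in\mathfrak M$, some iterate $f^p$ with $1\le p\le b$ has nonzero Lefschetz number.

If $\chi\ne0$, the class $\mathfrak M_L^0$ satisfies (Λ) with $b=1$.

We use the fixed point index of a map $g:K\to K$ on an open set whose frontier contains no fixed point ⁽¹⁰⁾. It is additive, vanishes when there are no fixed points, and is unchanged by homotopies without fixed points on the frontier. On the whole of $K$ it equals the Lefschetz number.

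Take a dyadic grid on $K$ of side $\eta\asymp\varepsilon$ with $\kappa L^b\eta<\varepsilon$. Interpolate $f^p$ multilinearly from the nodes and apply $\pi$. The resulting map $g_p$ is homotopic to $f^p$, and $|g_p-f^p|<\varepsilon$. A fixed point $x$ of $g_p$ therefore gives the $\varepsilon$-cycle $x,f(x),\dots,f^{p-1}(x)$.

Let $B$ be a dyadic $n$-cube of side between $\eta$ and a small constant $\eta_0$. If two laws give maps $g_p,g_p'$ that agree on $\partial B$, then $\pi((1-\lambda)g_p+\lambda g_p')$ is a homotopy on $B$ that is stationary on $\partial B$. Thus the values of $f^p$ at the nodes of $\partial B$ either reveal a fixed point of $g_p$ on $\partial B$ or determine its index inside $B$.

Evaluate $f,\dots,f^b$ at the boundary nodes of all cubes of side $\eta_0$. Unless a fixed point has appeared, (Λ) supplies a cube and a $p$ with nonzero index. Divide this cube into $2^n$ cubes, evaluate on their boundaries, and continue. On a cube of side $\eta$ the map $g_p$ is known completely, so a fixed point is found. Since $n\ge2$, the number of evaluations is
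$$O\Big(\sum_{i\ge0}(2^{-i}/\eta)^{n-1}\Big)=O(\varepsilon^{1-n}).$$

**4°. Matchings.** A *cell* is a product of sets $\{z\}$ and $(z,z+1)$ with integer $z$. Its *faces* are the cells in its closure, and its *facets* are the faces of codimension one. A *matching* of a set of cells is a collection of disjoint pairs $(\alpha,\beta)$ in which $\alpha$ is a facet of $\beta$. Unpaired cells are *critical*.

A *block* is a pair or a critical cell, and its *rank* is the least dimension of its cells. Draw an arrow from a block $A$ to a different block $B$ if a cell of $B$ is a face of a cell of $A$. A *circuit* is a simple directed cycle of arrows. Rank never increases along an arrow. It is preserved only when $A=(\alpha,\beta)$ and the lowest cell of $B$ is a facet of $\beta$. Hence a circuit consists of pairs $(\alpha_i,\beta_i)$ of one rank, with $\alpha_{i+1}\ne\alpha_i$ a facet of $\beta_i$.

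We shall use the following *gluing rule*. Suppose a set of cells is divided into ordered parts, and no cell has a face in a later part. Then matchings of the parts without circuits form a matching without circuits.

Write $A\searrow A'$ ("$A$ collapses to $A'$") if $A'\subset A$, no cell of $A'$ has a face in $A\setminus A'$, and $A\setminus A'$ has a matching with neither critical cells nor circuits. By the gluing rule this relation is transitive and implies $A\times B\searrow A'\times B$. It also allows us to extend a matching from $A'$ to $A$ without new critical cells or circuits. Three facts will be needed.

(A). A closed box collapses to any of its vertices, since a segment does.

(B). The cube $[0,m]^\nu$ collapses to a simple path $\Pi$ that starts at $0$ and passes through all its vertices. For integers $a<a'$, the set $(a,a')\times[0,m]^\nu$ collapses to a simple path through all its vertices with the two ends removed, one end being $(a,0)$.

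Indeed, given $\Pi$, collapse each slab $(z,z+1)\times[0,m]^\nu$ to the edge over an end of $\Pi$, using the two ends alternately. Then collapse each layer $\{z\}\times[0,m]^\nu$ to $\{z\}\times\Pi$. This gives both the second assertion and the inductive step for the first.

(C). The coordinatewise substitution $\{z\}\mapsto(z,z+1)$, $(z-1,z)\mapsto\{z\}$ takes the cells of the closed box $\prod[0,a_i]$ to those of the *dual* open box $\prod(0,a_i+1)$. It reverses the face relation and all arrows. By (A), an open box therefore has a matching without circuits whose only critical cell is any prescribed cell of top dimension.

**5°. The laws defined by a matching.** We work on the enlarged manifold $MK$, where $M$ is a large integer, divided into unit cells. The tolerance becomes $\delta=M\varepsilon$, and Lipschitz constants are unchanged. We keep the letter $\pi$ for the enlarged retraction and assume that
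$$(2\kappa+1)\delta\le1/8.\tag{1}$$

Let $r:R\to R$ equal $z$ on $[z-\frac14,z+\frac14]$ for each integer $z$, and be linear between these segments. Applied coordinatewise, $r$ is 2-Lipschitz and maps the closure of every cell into itself. Denote by $c(x)$ the cell containing $r(x)$.

**Lemma 1.** *To every matching of $MK$ there corresponds a 36-Lipschitz map $F:MK\to MK$ with $|F(x)-x|\le2$ and the following properties, where $c'$ is the cell containing $F(x)$.*

*a) For given $x$, the value $F(x)$ is determined by the blocks containing the faces of $c(x)$.*

*b) $\dim c'\le\dim c(x)$.*

*c) If $c(x)$ is not critical, then one or two arrows lead from its block to the block of $c'$.*

**Proof.** For a pair $(\alpha,\beta)$, translate, permute and reflect the coordinates so that, in coordinates $(y,z,w)$,
$$\alpha=(0,1)^j\times\{0\}\times\{0\},\qquad\beta=(0,1)^j\times(0,1)\times\{0\}.$$
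Put $C=[\frac14,\frac34]^j\times[0,\frac34]\times\{0\}$, and let $U$ be the open $\frac18$-neighborhood of $C$. If we round those coordinates of a point of $U$ that are less than $\frac18$ from an integer, we obtain a point of $\alpha\cup\beta$. Hence the sets $U$ of different pairs are disjoint.

On $U$ let the map $P$ increase $z$ by
$$(1-8\operatorname{dist}(x,C))\max(\tfrac34-z,0).$$
Outside all the sets $U$ let $P$ be the identity. The displacement is 8-Lipschitz and at most $\frac78$. Thus $F=r\circ P\circ r$ satisfies the two numerical bounds. Write $x'=r(x)$ and $c=c(x)$.

Suppose that $x'$ lies in the set $U$ of a pair $(\alpha,\beta)$. Then $\alpha$ is a face of $c$, which proves a), and $c'$ is a face of $\beta$. If $c\ne\alpha,\beta$, then $\dim c\ge j+1$, and b) and c) follow. If $c$ is $\alpha$ or $\beta$, then $w=0$ and $z\ge0$. Either some $y_i$ lies outside $(\frac14,\frac34)$ and is sent by $r$ to an integer, or $P$ makes $z\ge\frac34$ and $r$ sends it to $1$. In both cases $c'$ is a face of $\beta$ other than $\alpha$ and $\beta$, which gives b) and c).

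Suppose that $x'$ lies in no $U$. Then $F(x)=r(x')$, and $c'$ is a face of $c$. If $c$ and $c'$ both belonged to one pair, $x'$ would lie in the set $C$ of that pair. This gives b) and c) again. ∎

The robot learns from its successes too, so we must arrange that new information costs failures. Let $\ell(x)$ be the number of coordinates of $x$ that are more than $\frac18$ from the integers. Then $\dim c(x)\le\ell(x)\le n$ on $MK$. Call $x$ *clean* if $\dim c(x)=\ell(x)$, and let $Z_c$ be the set of clean points with $c(x)=c$.

Different sets $Z_c$ are at least $\frac18$ apart. Hence at each point at most one of the functions $\psi_c(x)=\max(1-16\operatorname{dist}(x,Z_c),0)$ is positive. Our laws will be
$$f=\pi\Big(F+\sum_c\psi_c\,\omega_c\Big),\qquad\omega_c\in R^q,\quad|\omega_c|\le2\delta.\tag{2}$$
They are $38\kappa$-Lipschitz and move points by at most $3$. For large $M$ they are therefore homotopic to the identity.

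At a successful step, (1) gives $|x_{t+1}-F(x_t)|<\frac18$. So, if $c'$ is the cell containing $F(x_t)$,
$$c(x_{t+1})\text{ is a face of }c',\qquad\ell(x_{t+1})\le\dim c'\le\dim c(x_t)\le\ell(x_t).\tag{3}$$

Since the brain is deterministic, an adversary may choose the law during the motion. He must fix $f(x_t)$ after seeing $x_{t+1}$, and all his choices must agree with a single law (2).

**Lemma 2.** *Knowing $F(x_t)$ at step $t$, the adversary can choose the vectors $\omega_c$ so that the following holds for every $t_1$. If steps $0,\dots,t_1$ include $N$ failures, then there are at most $2(n+1)(N+1)$ different cells among $c(x_0),\dots,c(x_{t_1})$.*

**Proof.** Fix $\omega_c$ at the first step at which $\psi_c(x_t)>0$. If $x_t$ is not clean, put $\omega_c=0$. If it is clean, then $\psi_c(x_t)=1$. Consider $F(x_t)$ and a point of $MK$ at distance $2\delta$ from it. One of the two is at least $\delta$ from $x_{t+1}$. Choose $\omega_c$ to make this point $f(x_t)$, so that the step is a failure.

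Call a step *special* if it is a failure or $x_t$ is not clean. By (3), $\ell$ does not increase during a run of successes, and it decreases at each special step of the run. There are at most $N+1$ runs, and hence at most $N+n(N+1)$ special steps.

Every $\omega_c$ that gets fixed is fixed at a special step, at most one per step. At a nonspecial step, $\omega_{c(x_t)}$ has already been fixed. So the number of cells is at most twice the number of special steps. ∎

**6°. A matching with few critical cells.** For triangulations, related results on complete matchings were obtained in ⁽⁸⁾. We need the following cubical statement.

**Lemma 3.** *For some integer $k\ge1$, the manifold $kK$ has a matching whose critical cells are either all vertices or all edges. Their number is then $|\chi|$.*

**Proof.** Choose $k$ and a matching that minimize the sum of $1+\dim c$ over the critical cells. Enlarging by a factor of 3, we can keep this sum. A pair becomes $(0,3)^j\times[0,3)$, which is matched by the pairs
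$$D(e,z)=\big(e\times\{z\},\ e\times(z,z+1)\big),\qquad e\text{ a cell of }(0,3)^j,\quad z=0,1,2.$$
A critical cell becomes an open box, to which we apply (C).

Do this once, placing each critical cell at the center of its box, and call the resulting cells *old*. No old critical cell is a face of another. Since $X$ is a connected manifold and $n\ge2$, the paired old $n$-cells are connected to one another through paired facets. Every facet of a critical old $n$-cell is also a facet of a paired one.

Enlarge once more to obtain *new* cells and pairs. In a critical old $n$-cell, place the new critical cell against the center of a facet. Call two new cells *adjacent* if one is a facet of the other. For new pairs write $A\Rightarrow B$ if the odd-dimensional cell of $A$ is adjacent to the even-dimensional cell of $B$. Call $A$ and $B$ *equivalent* if chains of this relation lead both ways.

For an old pair with $j\ge1$, all the $D(e,z)$ are equivalent. Indeed, for adjacent $e,e'$ the relation holds both ways between $D(e,z)$ and $D(e',z)$. Between $D(e,z)$ and $D(e,z+1)$ it holds in a direction given by the parity of $\dim e$, and both parities occur.

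In a paired old cell of positive dimension call all the new cells *inner*, except the edge $(0,1)$ of an old pair $[0,3)$ with $j=0$. Let $c'$ be a facet of $c$, where both are paired old cells and $\dim c'\ge1$. Each new cell of $c'$ is adjacent to a new cell of $c$. Each equivalence class containing an inner cell of $c'$ contains such cells of both parities. Hence the pairs of all inner cells of $c$ and $c'$ are equivalent.

It follows that all paired old $n$-cells give one class $\Sigma$, which includes a pair of the form (vertex, edge). The class $\Sigma$ contains the inner cells of every facet of a critical old $n$-cell. Descending from an $n$-cell, we see that it also contains the inner cells of every old cell having a critical proper face. Thus every new critical cell is adjacent to a cell in a pair of $\Sigma$.

If there were critical cells of both parities, a simple chain in $\Sigma$ would give an alternating path between them. Re-pairing along it would remove both. If there were a critical cell of dimension at least 2, re-pairing along a chain between it and a pair (vertex, edge) would replace it by a vertex or an edge. Both conclusions contradict minimality. ∎

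**7°. Ascending paths.** Let $G$ be a closed box with corner $0$, possibly a point. A simple directed lattice path $\Gamma$ in $G\times[1,h]$ is *ascending* if its last coordinate, the height, never decreases. The *status* of a vertex says whether it lies on $\Gamma$ and by which edges $\Gamma$ enters and leaves it.

**Lemma 4.** *Let $\Gamma$ be ascending.*

*a) If $\Gamma$ starts at $(0,1)$, then $G\times[0,h]$ has a matching without circuits whose only critical cell is the last vertex of $\Gamma$.*

*b) If $\Gamma$ ends at $(0,h)$, then $G\times(0,h+1)$ has a matching without circuits whose only critical cell is the edge directly below the first vertex of $\Gamma$.*

*In both cases the block of a cell is determined by the statuses of its vertices.*

**Proof.** For a horizontal cell $c=c_0\times\{z\}$ with $1\le z\le h$, put $\check c=c_0\times(z-1,z)$. Match $G\times(0,h]$ by pairs of three types:

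1. each vertex of $\Gamma$ except the last, with the edge leaving it;
2. $(\check v,\check e)$, for each horizontal edge $e$ of $\Gamma$ with terminal vertex $v$;
3. $(c,\check c)$, for each horizontal cell $c$ not on $\Gamma$.

Only the last vertex of $\Gamma$ and the edge below its first vertex remain critical.

The *route* of a vertex is obtained by passing repeatedly to the other end of the edge paired with the current vertex. A route descends until it meets $\Gamma$ or leaves the set, and on $\Gamma$ it follows $\Gamma$. So there is no circuit of rank 0. An arrow between pairs of equal positive rank cannot increase the height. At constant height it goes from type 3 to type 2, or from a pair of type 2 to that of the preceding edge of $\Gamma$. So there are no other circuits.

For a), collapse the base $G\times\{0\}$ to the origin and pair the origin with the critical edge. Its route follows $\Gamma$ and stops, so no circuit appears. For b), collapse $G\times(h,h+1)$ to $\{0\}\times(h,h+1)$ and pair this edge with the last vertex. Within the set no arrow leaves this pair. The final assertion is immediate from the construction. ∎

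The next lemma adapts the separator adversary of ⁽⁹⁾ to ascending paths.

**Lemma 5.** *Let $G=[0,m]^{n-1}$ and $h\ge m$. An adversary can answer successive questions about the statuses of fewer than $m^{n-1}/(4n)$ different vertices so that the answers always agree with an ascending path from $(0,1)$ whose last vertex has not been asked about.*

**Proof.** Put $d=n-1$ and $a=m+1$. Call a horizontal layer *light* if fewer than $a^{d-1}/(4n)$ of its vertices have been asked about. A light layer always exists.

Join each ordered pair of vertices of a layer by the path that corrects the coordinates in order. A vertex lies on at most $da^{d+1}$ of these $a^{2d}$ paths. In a light layer, fewer than a quarter of them meet asked vertices. Hence the unasked vertices have a connected component containing more than three quarters of the layer.

Let $H$ be this component in the lowest light layer. The adversary maintains a path that ends in $H$ and has no other vertex there. Initially it is the single vertex $(0,1)$. A new question replaces $H$ by a component $H'$. Before answering, he extends the path as follows.

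If the layer is unchanged, then $H'\subset H$, and he adds a shortest path within $H$ to $H'$. If $H'$ is higher, then more than $a^d/2$ vertical lines meet both $H$ and $H'$, and one of them contains no asked vertex. He goes within $H$ to this line and then up to $H'$. Neither extension changes an earlier answer. ∎

Reflecting the heights and reversing the path, he can in the same way hide the first vertex of an ascending path that ends at $(0,h)$.

**8°. The lower bounds.** Replace $K$ by the manifold $kK$ of Lemma 3, with its matching. Put $M=4m$, where $m\asymp\varepsilon^{-1}$ is the largest integer allowed by (1). Divide $MK$ into *zones*
$$\Omega_c=\{x\in MK:\ r(x/M)\in c\},\qquad c\text{ a cell of }K.$$
Each zone is a union of unit cells. Ordered by $\dim c$, the zones satisfy the hypothesis of the gluing rule.

Put $I=(m,3m)$. After a translation, $\Omega_c=I^{\dim c}\times S_c$. Here $S_c$ is a union of cubes of side $m$ with common corner $0$, one for each cell of $K$ having $c$ as a face. The set $S_c$ collapses to any one of these cubes. Indeed, its part in which a given coordinate has a given strict sign is a product with factor $(0,m]$ or $[-m,0)$, and the unwanted parts can be removed in turn.

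*Zones of critical cells.* If $c$ is a critical vertex, collapse $\Omega_c$ to $[0,m]^n$ and use Lemma 4a). If it is a critical edge, collapse $\Omega_c$ to $[0,m]^{n-1}\times I$ and use Lemma 4b). The paths in these zones will be chosen by the adversary.

*Zones of a pair $(\alpha,\beta)$.* Put $j=\dim\alpha$ and $\nu=n-j-1$. Use the coordinates of Lemma 1. By (B) and (A),
$$\Omega_\beta\searrow I^j\times I\times[0,m]^\nu\searrow W=I^j\times J,\qquad\Omega_\alpha\searrow W_0=I^j\times\{(m,0)\}.$$
Here $J$ is a path with its ends removed, one end being $(m,0)$, and it contains $h=(2m-1)(m+1)^\nu$ vertices. Thus $W$ is a folded copy of the open box $(0,2m)^j\times(0,h+1)$, and $W_0$ is one of its two end faces.

The dual closed box is $G\times[0,h]$, where $G=[0,2m-1]^j$. Let its top layer correspond to the cells of $W$ next to $W_0$. Take an ascending path $\Gamma$ that starts at $(0,1)$, moves within the first layer to $(1,\dots,1)$, and then passes, layer by layer, through exactly the vertices of $[1,2m-2]^j\times[2,h]$. For $m\ge2$, the number of its vertices of height at least 2 is
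$$(2m-2)^j(h-1)\ge m^n.\tag{4}$$

Transfer the matching of Lemma 4a) to $W$ by duality. Its only critical cell $\beta^*$ has a facet $\alpha^*$ in $W_0$. By (C), match $W_0$ with only $\alpha^*$ critical. Finally add the pair $(\alpha^*,\beta^*)$, which we call a *bridge*.

We claim that **every circuit of the resulting matching of $MK$ contains at least $m^n$ blocks.** By the gluing rule, a circuit $(\alpha_i,\beta_i)$ must contain a bridge, say $(\alpha_1,\beta_1)=(\alpha^*,\beta^*)$. Let $i\ge1$ be the first index with $\alpha_{i+1}\notin W$. Then $\beta_1,\dots,\beta_i$ lie in $W$, and $\alpha_{i+1}$ lies on its boundary.

The cell $\alpha_{i+1}$ cannot lie in $W_0$. The only $j$-cell there that is paired with a higher cell is $\alpha^*$, and within $W$ it is a facet only of $\beta^*$. We would thus have $i=1$ and $\alpha_2=\alpha_1$, which is excluded.

Consequently the vertex dual to $\beta_i$ lies in the base or on the lateral boundary of $G\times[0,h]$. The vertices dual to $\beta_i,\beta_{i-1},\dots,\beta_1$ form its route to the last vertex of $\Gamma$. Above the first layer $\Gamma$ avoids the lateral boundary, so this route joins $\Gamma$ in the first layer. By (4), $i\ge m^n$, and the claim follows.

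Now fix any brain. At step $t$ the adversary uses Lemma 5, separately in each critical zone, to declare the statuses of the at most $2^n$ vertices of $c(x_t)$. By Lemmas 4 and 1a), this determines $F(x_t)$. He then acts as in Lemma 2. There are two cases.

1. Critical zones exist, and the number of different cells $c(x_t)$ reaches $D=m^{n-1}/(2^{n+2}n)$. The adversary stops before answering at that step, keeps his current paths, and sets the remaining $\omega_c$ to zero. At least $D-1$ cells were visited earlier, so by Lemma 2 the number of failures is at least $D'm^{n-1}$ for a constant $D'>0$ and large $m$.

2. Otherwise the adversary can continue forever. The paths and the vectors $\omega_c$ eventually stop changing, and define one law (2). No $c(x_t)$ is critical, because the hidden ends have never been asked about. Suppose the number $N$ of failures is finite. By Lemma 1c) and (3), the blocks of $c(x_t)$ and $c(x_{t+1})$ are joined, for all large $t$, by one, two or three arrows. This infinite walk contains a circuit. At most $3^n$ arrows leave a block, and every block of the walk is reached in at most two arrows from the block of some $c(x_t)$. Hence there are at least $m^n/(2\cdot9^n)$ different cells $c(x_t)$. By Lemma 2,
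$$N+1\ge\frac{m^n}{4(n+1)9^n}.$$

In both cases the number of failures is at least a constant times $\varepsilon^{1-n}$. If $\chi=0$, there are no critical zones, only the second case occurs, and the bound is a constant times $\varepsilon^{-n}$. Theorem 1 is proved.\*\* ∎

**9°.** We now drop the restriction on the homotopy class.

**Theorem 2.** *Let $L$ be sufficiently large, depending on $X$. If $b_i=0$ for all odd $i$, then $E(\mathfrak M_L,\varepsilon)\asymp\varepsilon^{1-n}$. If $\chi=0$ or $b_1>0$, then $E(\mathfrak M_L,\varepsilon)\asymp\varepsilon^{-n}$.*

These cases cover all $X$ of dimension 2 or 3, since a closed 3-manifold has $\chi=0$ and one with boundary has $b_3=0$. They also cover all spheres of dimension at least 2 and all closed $X$ of odd dimension.

**Proof.** Suppose the odd Betti numbers vanish, and put $b=\sum b_i$. The Lefschetz number of $f^p$ is then the trace of $f_*^p$ on the total rational homology. If these traces vanished for $p=1,\dots,b$, the operator $f_*$ would be nilpotent. But it is the identity on $H_0$. (This trace argument is classical; compare ⁽¹¹⁾.) So (Λ) holds, and Sec. 3° gives the upper bound. The lower bound follows from Theorem 1. The case $\chi=0$ follows from Theorem 1 and the table of Sec. 3°.

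Let $b_1>0$, and regard $X$ as piecewise linear. There are a map $\theta:X\to S^1$ and a simple closed polygonal curve in the interior of $X$ on which $\theta$ has degree one. For $n\ge3$ this follows from a surjection of the fundamental group onto $Z$ and general position. For $n=2$ it follows from the classification of surfaces.

A regular neighborhood $Y$ of this curve is a connected $n$-manifold with $\chi(Y)=0$, and $\theta|_Y$ is a homotopy equivalence. Composing $\theta$ with a homotopy inverse gives a map $X\to Y$ whose restriction to $Y$ is homotopic to the identity. Homotopy extension and relative simplicial approximation ⁽¹²⁾ turn it into a piecewise linear retraction $\varphi:X\to Y$. Give $Y$ the distance of $X$, and let $a$ be a Lipschitz constant of $\varphi$.

Given a law $f$ on $Y$, a robot on $Y$ can simulate a robot on $X$ under the law $f\circ\varphi$ by occupying the positions $\varphi(x_t)$. A success on $X$ with tolerance $\varepsilon$ is a success on $Y$ with tolerance $a\varepsilon$. Theorem 1 for $Y$ now gives the lower bound of order $\varepsilon^{-n}$, and the table gives the upper bound. ∎

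**10°.** The dependence on topology disappears if the target also takes account of its own position. A full table then has on the order of $\varepsilon^{-2n}$ entries.

**Theorem 3.** *Let $s_{t+1}=f(x_t,s_t)$, where $f$ ranges over the maps $X\times X\to X$ that are $L$-Lipschitz for the maximum of the two distances. For every $X$ as in Sec. 1° and all sufficiently large $L$, the minimax number of failures has order $\varepsilon^{-n}$.*

**Proof.** Divide $K$ into equal cubes whose side is of order $\varepsilon$ and less than $\varepsilon/L$. Keep one control for each ordered pair of cubes, initially the same point $x^*$ for all pairs. After a failure replace the entry used by $s_{t+1}$. A corrected entry never fails again. Hence for $t\ge1$ either $x_t=x^*$ or $|x_t-s_t|<\varepsilon$, and only $O(\varepsilon^{-n})$ entries are ever used.

For the lower bound enlarge $K$ by $M=\lfloor1/(8\varepsilon)\rfloor$. In one of the enlarged $n$-cubes take a simple lattice path $v_0,v_1,\dots$ through all $(M+1)^n$ vertices, and put $s_0=v_0$. After seeing $x_{t+1}$, choose $s_{t+1}$ in this cube within $\frac14$ of $v_{t+1}$ and at least $\frac18$ from $x_{t+1}$. Every step along the path is a failure.

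The points $s_t$ are at least $\frac12$ apart, and $|s_{t+1}-s_t|\le\frac32$. So $s_t\mapsto s_{t+1}$ is 7-Lipschitz. Extending each coordinate with the same Lipschitz constant and truncating it to the cube gives an admissible law. ∎

We have not determined the order for $\mathfrak M_L$ in the cases omitted by Theorem 2, all of which have $n\ge4$. Small values of $L$ and randomized brains are also not treated.

## CITED LITERATURE

1. V. A. Yakubovich, On the theory of adaptive systems, *Dokl. Akad. Nauk SSSR*, **182**, No. 3 (1968).
2. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989).
3. X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, *J. ACM*, **55**, No. 3 (2008).
4. X. Chen, S.-H. Teng, Paths beyond local search, arXiv:cs/0702088 (2007).
5. C. H. Papadimitriou, N. K. Vishnoi, On the computational complexity of limit cycles in dynamical systems, arXiv:1511.07605 (2015).
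6. R. Forman, Combinatorial vector fields and dynamical systems, *Math. Z.*, **228** (1998).
7. M. Mrozek, T. Wanner, Creating semiflows on simplicial complexes from combinatorial vector fields, *J. Differential Equations*, **304** (2021).
8. G. Meigniez, Matching cells, arXiv preprint.
9. D. C. Llewellyn, C. Tovey, M. Trick, Local optimization on graphs, *Discrete Appl. Math.*, **23** (1989).
10. R. F. Brown, *The Lefschetz Fixed Point Theorem*, Scott, Foresman, 1971.
11. F. B. Fuller, The existence of periodic points, *Ann. of Math.*, **57** (1953).
12. E. C. Zeeman, Relative simplicial approximation, *Proc. Cambridge Philos. Soc.*, **60** (1964).

---

\* In the terminology of ⁽¹⁾, the activation signal is identically 1, whereas in the examples there it is switched off after a catch. In the coordinates of Sec. 3°, conditions (I)–(III) of ⁽¹⁾ hold with ideal control $f(x)$. The bound on derivatives in condition (IV) is taken in Lipschitz form.

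\*\* For $\chi=0$ the same argument, with $f=F$, gives for every small $\varepsilon$ an $L_0$-Lipschitz map of $X$, within $O(\varepsilon)$ of the identity, all of whose $\varepsilon$-cycles have length at least a constant times $\varepsilon^{-n}$. By the pigeonhole principle, every map of $X$ has an $\varepsilon$-cycle of length $O(\varepsilon^{-n})$.
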